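# The Optimal Iteration for TAP Equations of Ising Models with General Invariant Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the TAP equations of an Ising model with orthogonally invariant couplings can be solved by matrix–vector products. We construct an iteration whose memory terms are the orthogonal polynomials of the limiting spectrum. In the thermodynamic limit it has, for every $t$, the smallest error among all algorithms that use $t$ rounds of $o(N)$ products. This error is given by a scalar recursion. It decays exponentially at an explicit rate inside the de Almeida–Thouless (AT) region, and like $1/t$ on the AT line. A variant with one product per step converges exactly when the AT condition holds, for every ensemble. We also prove that the single-step memory algorithm of Opper, Çakmak and Winther lacks this property: for a uniform spectrum it fails strictly inside the AT region.

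## 1. Introduction

The equations of Thouless, Anderson and Palmer (TAP) [1] describe the magnetizations of a densely coupled spin system. Parisi and Potters [2] extended them from the Sherrington–Kirkpatrick (SK) model to invariant ensembles of couplings. For the SK model, Bolthausen [3] found an iteration that solves them up to the de Almeida–Thouless (AT) line.

Opper, Çakmak and Winther [4] proposed an iteration for general ensembles, the single-step memory (SSM) algorithm. They derived its Gaussian effective dynamics with dynamical functionals and argued that the AT condition governs its stability. For general spectra, that argument assumes that the first instability occurs at zero frequency. Çakmak and Opper [5] pointed out that the analysis was incomplete. They introduced a memory-free iteration which converges under the AT condition, but which multiplies by a resolvent of the coupling matrix. The Gaussian dynamics of such algorithms is now rigorous [6]. At high temperature the memory-free iteration is known to approach the Gibbs magnetization [7].

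Two questions remain. Is the AT condition sufficient for the SSM algorithm? And what is the fastest way to solve the equations when the couplings are accessed through matrix–vector products? In this paper we answer the first in the negative, and we answer the second exactly in terms of rounds of products.

- For every ensemble we give an iteration with one product per step that converges if and only if the AT condition holds, equality included (Theorem 1 and Section 4.3).
- We find the smallest error attainable in $t$ rounds by any algorithm, and an iteration that attains it for all $t$ at once (Theorems 2 and 3). For the SK, Hopfield and random orthogonal models, this iteration needs only one product per round.
- We derive a necessary condition for convergence of the SSM algorithm that can be strictly stronger than the AT condition (Theorem 4 and Corollary 1).

Several ideas come from earlier work. Trace-free matrices and divergence-free nonlinearities are the basis of orthogonal and vector approximate message passing (AMP) [8]. Replacing a resolvent by a linear recursion and optimally combining past iterates is the idea of memory AMP for linear estimation [9, 10]. Fields with Brownian statistics appear in [11].

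The closest optimality results concern statistical estimation. AMP is optimal at each iteration among first-order methods for matrices with independent entries [12]. The same holds for spiked models with invariant noise when each iteration may apply a function of the matrix, so that products are not counted [13]. For linear algebra problems, adaptive queries to an invariant matrix were reduced to block Krylov methods in [14]; see also [15]. We use the same conditional rotation invariance. What we add is an exact account of how multiplications by the matrix combine with nonlinear steps.

Section 2 sets up the model, and Section 3 states the Gaussian limit that we need. Section 4 presents the construction and Section 5 its optimality. Section 6 treats the SSM algorithm, and Section 7 discusses the scope of the results. The longer proofs are in the appendices.

## 2. Invariant Ensembles and TAP Equations

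We consider spins $S\in\{\pm1\}^N$ with weight $\exp(\frac12S^\top JS+h^\top S)$, under the following assumptions.

- $J=O^\top\Lambda O$, where $O$ is Haar orthogonal and $\Lambda$ is deterministic and diagonal.
- The spectral distribution converges to a compactly supported law $\mu$ with mean zero and positive variance. The extreme eigenvalues converge to the endpoints $\lambda_\pm$ of its support. If the support is finite, it contains all the eigenvalues.
- The empirical law of the deterministic vector $h$ converges in the Wasserstein distance $W_2$ to that of a variable $H$ with $\mathbb P(H\ne0)>0$.

Random spectra, as in the SK and Gaussian Hopfield models, are covered by conditioning on $\Lambda$. As in [5, 7], we keep the diagonal of $J$.

We write $\langle x,x'\rangle=\frac1N\sum_ix_ix_i'$, $\|x\|^2=\langle x,x\rangle$ and $\mu(g)=\int g\,d\mu$. Scalar functions act on vectors entrywise. The relation $x\simeq x'$ means that the difference tends to zero in probability as $N\to\infty$, with time indices fixed. We say that $x(t)$ *converges* to $x$ if, for each $\epsilon>0$ and all sufficiently large fixed $t$, we have $\mathbb P(\|x(t)-x\|>\epsilon)\to0$. Throughout, $Z$ is a standard Gaussian variable and $B_v$ is a Brownian motion, both independent of $H$.

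### 2.1 The R-transform and the TAP Equations

Let $G(z)=\int\mu(dx)/(z-x)$ for $z>\lambda_+$, and let $R(w)=G^{-1}(w)-1/w$. We fix a solution $q\in(0,1)$ of
$$q=\mathbb E\tanh^2(H+\sigma Z),\qquad \sigma^2=qR'(\chi),\qquad \chi=1-q<G(\lambda_+).\tag{1}$$
The TAP equations are
$$m=\tanh\big(h+Jm-R(\chi)m\big).\tag{2}$$
The AT condition is
$$\alpha R'(\chi)\le1,\qquad \alpha=\mathbb E\cosh^{-4}(H+\sigma Z).\tag{3}$$

Following [5], put $\lambda=G^{-1}(\chi)$ and
$$A(x)=\frac1{\chi(\lambda-x)}-1 .$$
Then $\mu(A)=0$. Since $R'(\chi)=1/G'(\lambda)+\chi^{-2}$, we also have
$$\kappa:=\mu(A^2)=\frac{\chi^2R'(\chi)}{1-\chi^2R'(\chi)}>0 .$$
Any vectors $m$, $y$ and $f=m/\chi-y$ satisfy
$$Jm-R(\chi)m-y=\chi(\lambda-J)\,[A(J)f-y].\tag{4}$$

For $0\le v\le\sigma^2$ define
$$M_v(x)=\mathbb E\tanh\big(x+\sqrt{\sigma^2-v}\,Z\big),\qquad f_v(h,y)=\frac{M_v(h+y)}{\chi}-y,$$
$$Q(v)=\mathbb E M_v(H+B_v)^2,\qquad \phi(v)=\mathbb E f_v(H,B_v)^2 .$$
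The processes $M_v(H+B_v)$, $M_v'(H+B_v)$ and $f_v(H,B_v)$ are martingales. In particular,
$$\mathbb E\,\partial_yf_v(H,B_v)=0.\tag{5}$$
Gaussian integration by parts gives $\phi(v)=Q(v)/\chi^2-v$. Itô's formula gives $Q'=\mathbb E(M_v')^2$ and $Q''=\mathbb E(M_v'')^2$. Hence $\phi$ is strictly increasing and strictly convex, and $\phi(0)>0$. With $\gamma=\phi'(\sigma^2)=\alpha/\chi^2-1$, substitution yields
$$\kappa\phi(\sigma^2)=\sigma^2,\qquad 1-\kappa\gamma=\frac{1-\alpha R'(\chi)}{1-\chi^2R'(\chi)}.\tag{6}$$
Let $v_*$ be the smallest fixed point of $\kappa\phi$. By convexity,
$$v_*=\sigma^2\iff\kappa\gamma\le1\iff\text{(3) holds}.\tag{7}$$

### 2.2 Orthogonal Polynomials of the Spectrum

Let $\pi_k$ be the monic orthogonal polynomials of $\mu$. They satisfy
$$x\pi_k=\pi_{k+1}+a_k\pi_k+\omega_k\pi_{k-1},\qquad \nu_k:=\mu(\pi_k^2)=\omega_1\cdots\omega_k,$$
with $\pi_0=1$ and $\pi_1=x$. If the support has $n<\infty$ points, then for $k\ge n$ we take $\pi_k$ to be a monic multiple of $\pi_n$ of degree $k$. For these $k$ we have $\nu_k=0$ and $\pi_k(J)=0$.

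Expand
$$A=\sum_{k\ge1}b_k\pi_k,\qquad \kappa_k=b_k^2\nu_k,\qquad\sum_{k\ge1}\kappa_k=\kappa .$$
Let $\mathcal J_k$ be the Jacobi matrix of $\mu$ restricted to the indices $\ge k$. Whenever $\nu_k>0$,
$$b_k=g_1\cdots g_k,\qquad g_k=\big[(\lambda-\mathcal J_k)^{-1}\big]_{kk},\qquad g_1=\frac{R(\chi)}{\nu_1}>0.\tag{8}$$
To see this, write $(\lambda-x)(1+A)=1/\chi$ in the orthonormal basis, with $b_0=1$. Row $0$ gives $b_1\nu_1=R(\chi)$. The rows $\ge k$ say that $\lambda-\mathcal J_k$ maps $(b_j\sqrt{\nu_j})_{j\ge k}$ to $b_{k-1}\sqrt{\nu_k}$ times the $k$th basis vector. Thus $b_k=g_kb_{k-1}$.

## 3. Gaussian Fields

Call a continuous function $g$ *centred* if $\mu(g)=0$. Let $\xi^0$ be a standard Gaussian vector independent of $J$. Consider vectors $u_1,u_2,\dots$, where $u_n$ is a fixed Lipschitz function, applied entrywise, of $h$, $\xi^0$ and finitely many fields $g(J)u_j$ with $j<n$ and $g$ centred.

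Define scalar variables $U_n$ by the same functions. Replace $(h,\xi^0)$ by $(H,Z)$, and replace the fields by a centred Gaussian family $\Xi(g,U_j)$, independent of $(H,Z)$, with
$$\mathbb E\,\Xi(g,U_i)\,\Xi(g',U_j)=\mu(gg')\,\mathbb E\,U_iU_j .$$

**Proposition 1.** *Suppose that $\mathbb E\,U_n\Xi(g,U_j)=0$ for all $j<n$ and all centred $g$. Then the joint empirical law of $h$, $\xi^0$ and any finitely many fields converges in $W_2$, in probability, to the law of the corresponding scalar variables.*

This is the state evolution of orthogonal AMP; compare [6, 8, 13]. Appendix B proves it under our assumptions. By (5) and integration by parts, its hypothesis holds for linear combinations of variables $f_v(H,Y)$, where $Y$ has variance $v$ and lies in the span of $Z$ and the Gaussian family.

## 4. The Polynomial Memory Construction

### 4.1 Summary

Choose centred polynomials $S_0=0,S_1,S_2,\dots$ such that, for some $\theta\in(0,1)$,
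$$\deg S_n\le n,\qquad \mu\big((A-S_n)^2\big)\le\kappa\theta^n.\tag{9}$$
Starting from $y(0)=0$, $v_0=0$ and $f(-1)=0$, the iteration is
$$\begin{aligned}
m(t)&=M_{v_t}(h+y(t)),& f(t)&=m(t)/\chi-y(t),& u(t)&=f(t)-f(t-1),\\
z(t)&=\sum_{s<t}S_{t-s}(J)\,u(s),& y(t)&=\sum_{j=1}^tK_{tj}\,z(j).
\end{aligned}\tag{10}$$

The numbers $K_{tj}$ and $v_t$ are deterministic and are defined recursively. Put $\delta_0=\phi(0)$ and $\delta_s=\phi(v_s)-\phi(v_{s-1})$. In the Hilbert space $\bigoplus_{s\ge0}L^2(\mu)$, let
$$\zeta_t=\big(\sqrt{\delta_s}\,S_{t-s}\,1_{s<t}\big)_s,\qquad \zeta_t^*=\big(\sqrt{\delta_s}\,A\,1_{s<t}\big)_s .$$
Let $\bar\zeta_t=\sum_jK_{tj}\zeta_j$ be the orthogonal projection of $\zeta_t^*$ onto the span of $\zeta_1,\dots,\zeta_t$. Set $v_t=|\bar\zeta_t|^2$.

The vector $\bar\zeta_t$ is also the projection of every later $\zeta^*_{t'}$. Therefore
$$(\bar\zeta_s,\bar\zeta_t)=v_s\quad(s\le t),\qquad v_{t-1}\le v_t\le|\zeta_t^*|^2=\kappa\phi(v_{t-1})\le v_*,\tag{11}$$
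where the last bound follows by induction. So $\delta_t\ge0$, and the recursion is well defined.

**Theorem 1.** *Assume (9).*

*(a) The empirical law of $(h,y(0),\dots,y(t))$ converges to the law of $(H,B_{v_0},\dots,B_{v_t})$.*

*(b) If (3) holds, then $v_t\to\sigma^2$, and $m(t)$ converges to a vector $m^\star\in[-1,1]^N$ with*
$$m^\star\simeq\tanh\big(h+Jm^\star-R(\chi)m^\star\big),\qquad \|m(t)-m^\star\|^2\simeq q-Q(v_t).$$
*Up to $\simeq$, this limit does not depend on the $S_n$ and equals the limit of the memory-free iteration of [5].*

*(c) If (3) is strict, then $q-Q(v_t)\le C\rho_1^t$, where $\rho_1=\theta+(1-\theta)\kappa\gamma<1$.*

*(d) If (3) fails, the squared residual of $m(t)$ in (2) tends to a positive constant as $N\to\infty$ and then $t\to\infty$.*

We call $m^\star$ the *TAP solution*. Corollary 3.3 of [7] states that the memory-free iteration converges to the Gibbs magnetization when $J=\beta\tilde J$, $\beta$ is below a constant depending on the spectrum of $\tilde J$, and all empirical moments of $h$ converge. In that regime $m^\star$ is therefore the Gibbs magnetization.

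### 4.2 Asymptotic Consistency with the TAP Equations

*Proof of Theorem 1.* We prove (a) by induction. Suppose that the limits $Y_s$ of $y(s)$, for $s<t$, have the law of $(B_{v_s})$. Then $F_s=f_{v_s}(H,Y_s)$ is a martingale, and its increments are orthogonal with second moments $\delta_s$. Proposition 1 shows that $z(1),\dots,z(t)$ have Gaussian limits with covariances $(\zeta_i,\zeta_j)$. Now (11) gives (a).

Let $\epsilon_n\downarrow0$ be any sequence with $\epsilon_0=\kappa$ and $\mu((A-S_n)^2)\le\epsilon_n$. Since $|\zeta^*_t-\bar\zeta_t|\le|\zeta^*_t-\zeta_t|$,
$$v_t\ge\sum_{s<t}\delta_s(\kappa-\epsilon_{t-s})=\sum_{k=1}^t(\epsilon_{k-1}-\epsilon_k)\,\phi(v_{t-k}).\tag{12}$$
Together with (11), this shows that the increasing sequence $v_t$ tends to a fixed point of $\kappa\phi$, which must be $v_*$. Moreover,
$$\|A(J)f(t)-y(t)\|^2\simeq|\zeta^*_{t+1}-\bar\zeta_t|^2=\kappa\phi(v_t)-v_t\longrightarrow0.\tag{13}$$
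By (4), the limiting squared residual in (2) is
$$\mathbb E\big[M_{v_*}(H+B_{v_*})-\tanh(H+B_{v_*})\big]^2 .$$
Since $v_*>0$, this vanishes exactly when $v_*=\sigma^2$. With (7), this proves (d).

Now assume (3). By (a), $\|m(t')-m(t)\|^2\simeq Q(v_{t'})-Q(v_t)$ for $t\le t'$. Taking $m^\star=m(t_N)$, with $t_N\to\infty$ slowly enough, gives both relations in (b).

The memory-free iteration is
$$\tilde y(0)=\sigma\xi^0,\qquad \tilde y(n+1)=A(J)f_{\sigma^2}(h,\tilde y(n)),$$
with magnetizations $\tanh(h+\tilde y(n))$. Apply Proposition 1 to both iterations together. By (6), each limit $\tilde Y_n$ has variance $\sigma^2$. The martingales $Y_t$ and $F_t$ converge in $L^2$ to $Y_\infty$ and $f_{\sigma^2}(H,Y_\infty)$. By (13), $\Xi(A,F_t)\to Y_\infty$. Thus $\varrho_n=\mathbb E\,\tilde Y_nY_\infty$ satisfies $\varrho_0=0$ and $\varrho_{n+1}=\kappa\phi(\varrho_n)$. It follows that $\varrho_n\to v_*=\sigma^2$, so $\tilde Y_n\to Y_\infty$ in $L^2$. This completes (b).

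For (c), put $d_t=\sigma^2-v_t$. Convexity and (12) give
$$d_t\le\epsilon_t\phi(\sigma^2)+\gamma\sum_{k=1}^t(\epsilon_{k-1}-\epsilon_k)\,d_{t-k}.$$
For $0<r\le1$ we have $\epsilon_t\le r^t\sum_{k>t}(\epsilon_{k-1}-\epsilon_k)r^{-k}$. Induction therefore yields
$$d_t\le\frac{\phi(\sigma^2)}{\gamma}\,r^t\qquad\text{whenever}\qquad\gamma\sum_{k\ge1}(\epsilon_{k-1}-\epsilon_k)r^{-k}\le1.\tag{14}$$
Take $\epsilon_n=\kappa\theta^n$ and $r=\rho_1$, and use $Q'\le\alpha$. ∎

### 4.3 Example 1: One Product per Step for Every Ensemble

Let
$$\tau=\frac{2}{2\lambda-\lambda_+-\lambda_-},\qquad T(x)=1-\tau(\lambda-x),\qquad \theta=T(\lambda_+)^2<1 .$$
Then $T^2\le\theta$ on the support of $\mu$. The functions $\tilde S_n=(1-T^n)A$ obey
$$\tilde S_{n+1}=T\tilde S_n+\tau\,(x-R(\chi)),$$
so they are polynomials of degree at most $n$. Put $S_n=\tilde S_n-\mu(\tilde S_n)$. Then $A-S_n=T^nA-\mu(T^nA)$, so (9) holds. The vectors $z(t)$ are obtained from $x(0)=0$ and
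$$\begin{aligned}
x(t+1)&=(1-\tau\lambda)\,x(t)-\tau R(\chi)f(t)+\tau J\big[x(t)+f(t)\big],\\
z(t)&=x(t)-\sum_{s<t}\mu(\tilde S_{t-s})\,u(s).
\end{aligned}$$
Each step costs one product with $J$ and needs no matrix inversion.

### 4.4 Example 2: Orthogonal Polynomial Memory

Take $S_n=\sum_{k\le n}b_k\pi_k$. This is the best approximation of $A$ of degree $n$, so Example 1 shows that (9) holds. Here $\zeta_t^*-\zeta_t$ is orthogonal to $\zeta_1,\dots,\zeta_t$, and hence $\bar\zeta_t=\zeta_t$. The iteration becomes
$$y(t)=\sum_{k=1}^tb_k\,\pi_k(J)\,f(t-k),\qquad v_t=\sum_{k=1}^t\kappa_k\,\phi(v_{t-k}).\tag{15}$$
By the three-term recurrence, step $t$ needs the products $J\pi_{k-1}(J)f(t-k)$ for $1\le k\le t$. They can all be computed in one parallel round.

### 4.5 Example 3: The SK, Hopfield and Random Orthogonal Models

Suppose that $a_k=a$ for $k\ge1$ and $\omega_k=\omega$ for $k\ge2$. These are the free Meixner laws. They include the semicircle and centred Marchenko–Pastur laws, for which $\omega=\nu_1$, and the two-point laws, for which $\omega=0$.

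By (8) we may take $b_k=g^k$ with $g=g_1$. Then $m(t)/\chi=\sum_{k=0}^tg^k\pi_k(J)f(t-k)$. Multiplying by $J$ and using the recurrence turns (15) into
$$y(t+1)=g\Big[\frac{Jm(t)}{\chi}-a\,y(t)-R(\chi)f(t-1)-g\omega\,y(t-1)\Big],\tag{16}$$
with $y(-1)=0$. For these models, (15) therefore needs just one product per step. For the SK model it reads $y(t+1)=Jm(t)-\beta^2\chi\,m(t-1)$. This is Bolthausen's recursion with $M_{v_t}$ in place of $\tanh$.

## 5. The Optimal Speed of Convergence

A *$t$-round algorithm* knows $h$ and $\Lambda$ and has a random seed independent of $J$. In each of $t$ rounds it chooses at most $k_N=o(N)$ vectors and receives their products with $J$. It then outputs $\hat m\in[-1,1]^N$. Its choices and its output may be arbitrary measurable functions of the seed and the earlier answers. We impose no continuity, separability or limit on computation.

**Theorem 2.** *Assume (3). Let $m(t)$ and $v_t$ be given by (15), and put $\mathcal E_t=q-Q(v_t)$. Every $t$-round algorithm satisfies*
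$$\|\hat m-m^\star\|^2\simeq\mathcal E_t+\|\hat m-m(t)\|^2.\tag{17}$$
*Thus $\mathcal E_t$ is the smallest asymptotic error attainable in $t$ rounds, and it is attained if and only if $\hat m\simeq m(t)$.*

The proof is in Appendix D. It shows that each later increment of $y$ is a Gaussian vector independent of everything that the competing algorithm has seen.

**Theorem 3.** *If $\alpha R'(\chi)<1$, then*
$$\rho=\inf\Big\{r>0:\ \Big(\frac{\alpha}{\chi^2}-1\Big)\sum_{k\ge1}\kappa_kr^{-k}\le1\Big\}\tag{18}$$
*lies in $(0,1)$. Moreover $\mathcal E_t\le C\rho^t$ and $\mathcal E_t^{1/t}\to\rho$. If $\alpha R'(\chi)=1$, then*
$$t\,\mathcal E_t\longrightarrow\frac{2\alpha\sum_kk\kappa_k}{\kappa^2\phi''(\sigma^2)} .$$

The proof is in Appendix E.

For free Meixner laws, (16) and (17) show that $\mathcal E_t$ is also the exact optimal error with $t$ products in total. In this case $\kappa_k=\nu_1g^2(\omega g^2)^{k-1}$, so $\rho=(\omega+\gamma\nu_1)g^2$. This gives
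$$\rho=\alpha R'(\chi)\quad\text{(SK and Hopfield)},\qquad \rho=\kappa\gamma\quad\text{(random orthogonal)}.$$
The first value is the rate computed in [5] for the SSM algorithm on these two models. Theorem 2 shows that no algorithm can improve it.

## 6. The Stability of the Single-Step Memory Algorithm

Assume $G(\lambda_+)>1$, so that $R$ is defined on $[0,1]$. Write $R^{-1}(x)=\sum_{n\ge1}\hat a_nx^n$ near zero, so that $\hat a_1=1/\nu_1$. The SSM algorithm of [4] starts from $\hat m(-1)=\hat m(0)=0$. With $\hat\chi_t=1-\|\hat m(t)\|^2$ and $R_t=R(\hat\chi_t)$, it is
$$\hat m(t+1)=\tanh\Big(\sum_{s=0}^t\hat a_{t+1-s}\frac{R_s\cdots R_t}{\hat\chi_s}\Big[h+J\hat m(s)-\frac{\hat\chi_sR_{s-1}}{\hat\chi_{s-1}}\,\hat m(s-1)\Big]\Big).\tag{19}$$
In [4] the diagonal of $J$ is deleted. This changes $J$ by $o(1)$ in operator norm, so it does not affect the results of this section.

**Theorem 4.** *Suppose that the iterates (19) converge to a vector whose empirical law tends to that of $\tanh(H+\sigma Z)$, for example to $m^\star$. Then*
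$$\gamma\sum_{k\ge1}g_1^{2k}\,\nu_k\le1.\tag{20}$$

The proof is in Appendix F. By (7) and (8), the AT condition is
$$\gamma\sum_{k\ge1}(g_1\cdots g_k)^2\,\nu_k\le1 .$$
The two conditions agree for free Meixner laws, which include all three examples worked out in [4]. In general they differ.

**Corollary 1.** *Let $\mu$ be uniform on $[-\beta,\beta]$, and let the field be a constant $h\neq0$. In each of the following cases, (1) has a solution with $\alpha R'(\chi)<1$ for which the SSM algorithm does not converge to $m^\star$:*

*(a) $\beta>3$ is arbitrary and $|h|$ is sufficiently small;*

*(b) $h$ is arbitrary and $\beta$ is suitably chosen.*

*Proof.* Here $G(\lambda_+)=\infty$, and
$$R(w)=\beta\coth(\beta w)-\frac1w,\qquad w^2R'(w)=1-\Big(\frac{\beta w}{\sinh\beta w}\Big)^2 .$$
The $\pi_k$ are rescaled Legendre polynomials, with $a_k=0$ and $\omega_k=\beta^2k^2/(4k^2-1)$.

(a) Since $R'(1)<1$, there is $\epsilon>0$ such that $R'(1-q)\le1-\epsilon$ for small $q$. For such $q$, the quantity $\mathbb E\tanh^2(h+\sqrt{qR'(1-q)}\,Z)$ is at most $h^2+(1-\epsilon)q$, and it is positive at $q=0$. So for small $h$, (1) has a solution $q\le h^2/\epsilon$. This solution satisfies $\alpha R'(\chi)<1$ and $\beta\chi>3$.

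Now $R(\chi)>\beta-1/\chi>2\beta/3$ and $\nu_1=\beta^2/3$, so $g_1>2/\beta$. Since $\nu_k\ge(\beta^2/4)^k$, the series in (20) diverges.

(b) Fix $h$ and use $\sigma>0$ as the parameter. It determines $q$, $\chi$ and $\alpha$. The identity $\sigma\chi=\mathbb E\,Z\tanh(h+\sigma Z)$ and Cauchy–Schwarz give $\chi^2\sigma^2/q<1$. Hence the equation $\chi^2R'(\chi)=\chi^2\sigma^2/q$ determines a unique $\beta$, continuous in $\sigma$.

The quantity $\alpha R'(\chi)=\alpha\sigma^2/q$ tends to $0$ as $\sigma\to0$ and to $\infty$ as $\sigma\to\infty$. Let $\sigma_0$ be the first point at which it equals $1$.

The $\omega_k$ are strictly decreasing. Expanding $g_k=\sum_j\lambda^{-j-1}[\mathcal J_k^j]_{kk}$ over paths therefore gives $g_1>g_2>\cdots$. At $\sigma_0$ we obtain $\gamma\sum_kg_1^{2k}\nu_k>\gamma\kappa=1$, so some finite partial sum exceeds $1$. By continuity, (20) still fails for $\sigma$ slightly below $\sigma_0$, where (3) is strict. ∎

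At all these parameters, the iterations of Sections 4.3 and 4.4 converge exponentially.

## 7. Discussion and Outlook

The AT condition is the exact convergence criterion for a suitably designed iteration in every invariant ensemble, although it is not for the SSM algorithm. The best speed of convergence is determined by the expansion of a single resolvent in the orthogonal polynomials of the spectrum. At high temperature, Theorem 2 and [7] also give the optimal error for computing the Gibbs magnetization itself.

The results have the following limits. We take $N\to\infty$ before $t\to\infty$. The lower bound concerns the distance to $m^\star$ and products with the invariant matrix $J$ itself. Condition (20) is necessary for the SSM algorithm, and we do not claim that it is sufficient. Finally, outside the free Meixner family our optimum is exact for rounds. If products are counted one at a time, the best rate lies between $\rho$ and $\rho_1$, and its value remains open.

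## Appendix A. Conditional Rotation Invariance

We write $P_W$ for the orthogonal projection onto $W$. A dimension is *small* if it is bounded by a deterministic $o(N)$ sequence. Let $\mathcal G$ be a σ-field and $W$ a $\mathcal G$-measurable subspace of small dimension. We call $(\mathcal G,W)$ *admissible* if the conditional law of $J$ given $\mathcal G$ is invariant under $J\mapsto UJU^\top$, for every orthogonal $U$ that fixes $W$ pointwise.

Admissibility is preserved when $W$ is enlarged measurably within small dimension, and when independent randomness is added to $\mathcal G$. A list $X=X(J)$ of vectors, which may also depend on $\mathcal G$, is *equivariant* if $X(UJU^\top)=UX(J)$ for all such $U$.

**Lemma 1.** *Let $(\mathcal G,W)$ be admissible.*

*(a) If $X$ is equivariant and of small length, then $(\mathcal G\vee\sigma(X),\,W+\operatorname{span}X)$ is admissible.*

*(b) If $E\perp W$ is $\mathcal G$-measurable and of small dimension, then for every continuous $g$,*
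$$\big\|P_{W+E}\,\big(g(J)-\mu(g)\big)\,P_E\big\|_{\rm op}\simeq0 .$$

*(c) Let $X$ be equivariant, of fixed length and orthogonal to $W$, with Gram matrix $\Sigma$. Using independent extra randomness, one can write $X=F\Sigma^{1/2}$, where $F$ is an orthonormal frame in $W^\perp$ and $F\simeq\xi$. Here $\xi$ is a list of independent standard Gaussian vectors, independent of $\mathcal G$.*

*Proof.* We work conditionally on $\mathcal G$. Let $U$ be Haar distributed on the group fixing $W$, independent of $J$. Then $J'=UJU^\top$ has the law of $J$.

(a) Given $J$ and $X(J')=UX(J)$, the matrix $U$ is uniform on a coset. That coset is invariant under left multiplication by orthogonal maps fixing $W$ and $X(J')$. The conditional law of $J'$ given $X(J')$ is therefore invariant under these maps.

(b) For unit vectors $x\in W$ and $e\in E$, the vector $U^\top e$ is uniform on the unit sphere of $W^\perp$ and independent of $J$. Given $J$, the mean of $\langle x,g(J')e\rangle$ is $0$, and the mean of $\langle e,g(J')e\rangle$ is $\mu(g)+o(1)$. By concentration on the sphere, a deviation of size $\epsilon$ has probability at most $2e^{-c\epsilon^2N}$. Take a union bound over $\frac14$-nets of the unit spheres of $W$ and $E$, which have $e^{o(N)}$ points.

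(c) The law of $X$ is rotation invariant in $W^\perp$. Its polar factor $F$, completed at random if $\Sigma$ is singular, is thus a uniform frame. Multiply $F$ by the square root of an independent normalized Wishart matrix with $\dim W^\perp$ degrees of freedom, and add independent Gaussian components in $W$. The result $\xi$ is standard Gaussian. Since $\dim W=o(N)$, we have $\xi\simeq F$. ∎

## Appendix B. Proof of Proposition 1

Only finitely many centred functions are involved. Choose $g_1,\dots,g_L$ in their span, orthonormal in $L^2(\mu)$, so that each of the functions equals a combination of $g_1,\dots,g_L$ $\mu$-almost everywhere. In this appendix $g_l$ denotes these functions.

We construct unit vectors $e_i$, and standard Gaussian vectors $\xi_{il}$ that are independent of each other and of $\xi^0$, with the following properties.

1. $g_l(J)e_i\simeq\xi_{il}$, and $g(J)e_i\simeq0$ whenever $\mu(g^2)=0$.
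2. The Gram matrix of all the $e_i$ and $g_l(J)e_i$ tends to the identity.
3. Each $u_j$ is $\simeq$ the combination of the $e_i$ whose coefficients are those of $U_j$ in the Gram–Schmidt basis of $U_1,U_2,\dots$.

The proposition then follows from the law of large numbers.

Suppose that this has been done for $j<n$. Let $\mathcal G$ be generated by $\xi^0$ and the vectors constructed so far. Let $W$ be spanned by the $e_i$ and $g_l(J)e_i$. By Lemma 1(a), $(\mathcal G,W)$ is admissible.

In the definition of $u_n$, replace each field by the corresponding combination of the $\xi_{il}$. This gives a $\mathcal G$-measurable vector $\tilde u_n\simeq u_n$. Subtract from it the combination of the $e_i$ that represents the projection of $U_n$ onto the earlier $U_j$, and call the remainder $u^\perp$.

By the law of large numbers, $\|u^\perp\|$ tends to the norm of the scalar remainder, and $\langle u^\perp,e_i\rangle\simeq0$. The hypothesis of the proposition gives $\langle u^\perp,\xi_{il}\rangle\simeq0$. By property 2, $P_Wu^\perp\simeq0$.

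If the scalar remainder vanishes, no new vector is needed. Otherwise let $e$ be $P_{W^\perp}u^\perp$, normalized. By Lemma 1(b), the vectors $g_l(J)e$ are asymptotically orthonormal and asymptotically orthogonal to $W+\mathbb Re$. Also $\|g(J)e\|^2\simeq\mu(g^2)$ for every continuous $g$. Applying Lemma 1(c) to the projections of the $g_l(J)e$ onto $(W+\mathbb Re)^\perp$ supplies the new Gaussian vectors. ∎

## Appendix C. The Information Revealed in One Round

A *protocol* starts with $V_0=W_0=\{0\}$ and a σ-field $\mathcal F_0$ generated by a seed independent of $J$. In round $r$ it chooses an $\mathcal F_{r-1}$-measurable subspace $V_r\supset W_{r-1}$ of small dimension, and it learns the restriction of $J$ to $V_r$. Let $\mathcal F_r$ be the resulting σ-field, and put
$$W_r=V_r+JV_r,\qquad E_r=V_r\cap W_{r-1}^\perp .$$
By Lemma 1(a), the pairs $(\mathcal F_{r-1},V_r)$ and $(\mathcal F_r,W_r)$ are admissible.

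Since $JV_j\subset V_{j+1}$, we have the following fact. If $x\in V_j$ is $\mathcal F_r$-measurable and $p$ is a polynomial of degree at most $r-j+1$, then $p(J)x$ lies in $W_r$ and is $\mathcal F_r$-measurable.

**Lemma 2.** *For $1\le k\le r$, let $e_k\in E_{r+1-k}$ be $\mathcal F_{r-1}$-measurable with bounded norm. Put*
$$x=\sum_{k=1}^r\pi_k(J)e_k,\qquad s^2=\sum_{k=1}^r\nu_k\|e_k\|^2 .$$

*(a) We have $x\simeq s\xi$, where $\xi$ is a standard Gaussian vector independent of $\mathcal F_{r-1}$.*

*(b) Let $\varphi_1,\dots,\varphi_N$ be $\mathcal F_{r-1}$-measurable, uniformly Lipschitz functions, and let $\bar c=\frac1N\sum_i\mathbb E_Z\varphi_i'(sZ)$. Then the vector $n$ with entries*
$$n_i=\varphi_i(x_i)-\mathbb E_Z\varphi_i(sZ)-\bar c\,x_i$$
*satisfies $P_{W_r}n\simeq0$.*

*Proof.* (a) Apply Lemma 1(b) to $(\mathcal F_{j-1},W_{j-1})$ and $E_j$, and use the symmetry of $J$. For all fixed $i,j,k,l$ this gives
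$$\big\|P_{E_i}\,\pi_k(J)\pi_l(J)\,P_{E_j}-1_{i=j}1_{k=l}\,\nu_kP_{E_j}\big\|_{\rm op}\simeq0.\tag{21}$$
In particular $\|x\|^2\simeq s^2$.

Induction on $V_{r+1}=E_{r+1}+V_r+JV_r$ shows that
$$V_r=\sum_{j+l\le r}\pi_l(J)E_j .$$
Terms with $\nu_l=0$ vanish identically and can be omitted. So every $x'\in V_r$ has the form $\sum\pi_l(J)x_{jl}$, with $x_{jl}\in E_j$ and $\nu_l>0$. By (21),
$$\|x'\|^2=(1+o(1))\sum\nu_l\|x_{jl}\|^2$$
in probability, uniformly in the $x_{jl}$.

Every term of $x$ has $j+l=r+1$. A second use of (21) therefore gives $P_{V_r}x\simeq0$. The vector $x^\perp=x-P_{V_r}x$ is equivariant for $(\mathcal F_{r-1},V_r)$. By Lemma 1(c), $x^\perp=\|x^\perp\|F$ with $F\simeq\xi$. This proves (a).

(b) Let $n'\simeq n$ be obtained by replacing $x$ with $s\xi$. Given $\mathcal F_{r-1}$, its entries are independent and centred, with bounded variances. Hence
$$\mathbb E\|P_{V_r}n'\|^2\le C\,\mathbb E\dim V_r/N\to0 .$$
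By the choice of $\bar c$ and Gaussian integration by parts, $\langle\xi,n'\rangle$ has conditional mean zero. Its conditional variance is $O(1/N)$, so $\langle F,n'\rangle\simeq0$. Thus $P_{W'}n'\simeq0$ for $W'=V_r+\mathbb Rx^\perp\subset W_r$.

Add $x^\perp$ and the extra randomness defining $\xi$ to $\mathcal F_{r-1}$. The resulting σ-field determines $n'$, and it forms an admissible pair with $W'$. Conditionally on it, the subspace $W_r\cap W'^\perp$ has a rotation invariant law in $W'^\perp$. The conditional mean of the projection onto this subspace is therefore $o(1)P_{W'^\perp}$. The projection of $n'$ onto it is $\simeq0$, and (b) follows. ∎

## Appendix D. Proof of Theorem 2

We run the given algorithm and the iteration (15) within one protocol. Let $V_r$ be spanned by $W_{r-1}$, by $u(r-1)$ and, if $r\le t$, by the algorithm's queries in round $r$. For fixed $r$ its dimension is small. Since $f(j)\in V_{j+1}$, the vectors $y(r)$, $m(r)$ and $u(r)$ are $\mathcal F_r$-measurable. The output $\hat m$ is $\mathcal F_t$-measurable.

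We prove by induction that
$$P_{W_r}u(r)\simeq0,\qquad y(r)\simeq y(r-1)+\sqrt{v_r-v_{r-1}}\;\xi_r\quad(r\ge1),\tag{22}$$
where $\xi_r$ is standard Gaussian and independent of $\mathcal F_{r-1}$. The first relation is trivial for $r=0$.

Assume it for all $j<r$. Then
$$e(j):=P_{W_j^\perp}u(j)\in E_{j+1},\qquad e(j)\simeq u(j).$$
By Theorem 1(a), $\|e(j)\|^2\simeq\delta_j$. From (15),
$$y(r)-y(r-1)=\sum_{k=1}^rb_k\pi_k(J)u(r-k)\simeq\sum_{k=1}^r\pi_k(J)\,b_ke(r-k).$$
Lemma 2(a) applies, with $s^2\simeq\sum_k\kappa_k\delta_{r-k}=v_r-v_{r-1}$. This gives the second relation in (22).

In Lemma 2(b), take $\varphi_i(x)=f_{v_r}(h_i,y_i(r-1)+x)$. The vector of values $\varphi_i(x_i)$ is $\simeq f(r)$. By the martingale property, the vector of means $\mathbb E_Z\varphi_i(sZ)$ is $\simeq f(r-1)$. By Theorem 1(a) and (5), $\bar c\simeq0$. Hence $n\simeq u(r)$, which completes the induction.

For $r>t$, (22) gives
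$$m(r)-m(r-1)\simeq M_{v_r}\big(h+y(r-1)+\sqrt{v_r-v_{r-1}}\,\xi_r\big)-M_{v_{r-1}}\big(h+y(r-1)\big).$$
Given $\mathcal F_{r-1}$, the right side has independent, centred and bounded entries. It is therefore asymptotically orthogonal to the $\mathcal F_{r-1}$-measurable vector $\hat m-m(t)$. Summing over $t<r\le t'$ yields
$$\|\hat m-m(t')\|^2\simeq\|\hat m-m(t)\|^2+Q(v_{t'})-Q(v_t).$$
Letting $t'\to\infty$ and using Theorem 1(b) proves (17). ∎

## Appendix E. Proof of Theorem 3

Let $d_t=\sigma^2-v_t$. By (11), $d_t>0$ for all $t$. Since $d_t\to0$ and $Q'(\sigma^2)=\alpha$, we have $\mathcal E_t\sim\alpha d_t$.

Put $p_k=\kappa_k/\kappa$. Put $\Psi_s=\sigma^2-\kappa\phi(v_s)$ for $s\ge0$ and $\Psi_s=\sigma^2$ for $s<0$. The sequence $\Psi_s$ is positive and nonincreasing, and (15) becomes
$$d_t=\sum_{k\ge1}p_k\Psi_{t-k}.\tag{23}$$
By (8), $p_1>0$. By (9), $P_k:=\sum_{j\ge k}p_j\le\theta^{k-1}$.

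*Inside the AT region.* The function $\Gamma(r)=\gamma\sum_k\kappa_kr^{-k}$ is continuous near $r=1$, and $\Gamma(1)=\kappa\gamma<1$. Hence $\gamma\kappa_1\le\rho<1$. Monotone convergence gives $\Gamma(\rho)\le1$. So (14), with $\epsilon_n=\sum_{k>n}\kappa_k$, gives $d_t\le C\rho^t$.

If $0<r<\rho$, choose $k_0$ and $\gamma'<\gamma$ with $\gamma'\sum_{k\le k_0}\kappa_kr^{-k}\ge1$. Since $\Psi_s\sim\kappa\gamma d_s$, equation (23) gives
$$d_t\ge\gamma'\sum_{k\le k_0}\kappa_kd_{t-k}$$
for all large $t$. By induction $d_t\ge c\,r^t$ with $c>0$. Thus $d_t^{1/t}\to\rho$.

*On the AT line.* Now $d_t-\Psi_t\sim c\,d_t^2$, with $c=\kappa\phi''(\sigma^2)/2$. By (23),
$$p_1(\Psi_{t-1}-\Psi_t)\le d_t-\Psi_t=o(\Psi_t).$$
Hence $\Psi_{t-1}/\Psi_t\to1$, and $\Psi_{t-k}/\Psi_t\le C_\epsilon(1+\epsilon)^k$ for every $\epsilon>0$.

Let $L_t=\sum_{k\ge1}P_k\Psi_{t-k}$ and $\bar k=\sum_kP_k=\sum_kkp_k$. Dominated convergence gives $L_t\sim\bar k\,d_t$. Equation (23) gives $L_t-L_{t+1}=d_t-\Psi_t$. Therefore
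$$\frac1{L_{t+1}}-\frac1{L_t}\longrightarrow\frac{c}{\bar k^2},$$
and so $d_t\sim\bar k/(ct)$. ∎

## Appendix F. Proof of Theorem 4

The function $R(w)/w$ is continuous and positive on $[0,1]$. After shifting time by one unit, (19) therefore has the form
$$\hat m(r+1)=\tanh\big(c_rJ\hat m(r)+\ell(r)\big),\qquad c_r=\frac{R(\hat\chi_r)}{\nu_1\hat\chi_r}.$$
Here $\hat m(0)$ is deterministic with norm bounded away from zero, and $c_r$ lies in a fixed compact subset of $(0,\infty)$. The quantities $c_r$ and $\ell(r)$ are determined by $J\hat m(0),\dots,J\hat m(r-1)$. The norm of $\ell(r)$ is bounded by a constant depending on $r$. We use nothing else about the memory terms.

*Step 1: the new part of each iterate.* We construct a protocol with $\hat m(r)\in V_{r+1}$ in which
$$\hat m(r)\simeq\bar m(r)+\sum_{k=0}^r\eta_{r,k}\,\pi_k(J)\,e(r-k).\tag{24}$$
Here $\bar m(r)\in V_r$ and $e(r)\in E_{r+1}$ are $\mathcal F_r$-measurable with bounded norms. The $\eta_{r,k}$ are bounded $\mathcal F_r$-measurable scalars, and $\eta_{r,0}=1$. We start with $\bar m(0)=0$ and $e(0)=\hat m(0)$.

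Given (24), we have $c_rJ\hat m(r)+\ell(r)\simeq w+x$, where
$$x=c_r\sum_{k=0}^r\eta_{r,k}\,\pi_{k+1}(J)\,e(r-k),$$
$$w=\ell(r)+c_rJ\bar m(r)+c_r\sum_{k=0}^r\eta_{r,k}\big(J\pi_k(J)-\pi_{k+1}(J)\big)e(r-k).$$
The polynomial in the $k$th term of $w$ has degree at most $k$, so $w$ is $\mathcal F_r$-measurable. Define the $\mathcal F_r$-measurable quantities
$$s_{r+1}^2=\sum_{k=1}^{r+1}\nu_k\,(c_r\eta_{r,k-1})^2\,\|e(r+1-k)\|^2,\tag{25}$$
$$\bar m_i(r+1)=\mathbb E_Z\tanh(w_i+s_{r+1}Z),\qquad \chi_{r+1,i}=\mathbb E_Z\tanh'(w_i+s_{r+1}Z).$$
Let $\bar\chi_{r+1}$ and $D_{r+1}$ be the empirical mean and variance of the $\chi_{r+1,i}$.

Let $V_{r+1}$ be spanned by $W_r$, $\hat m(r)$, $e(r)$ and $\bar m(r+1)$. By Lemma 2(b), the vector
$$n=\tanh(w+x)-\bar m(r+1)-\bar\chi_{r+1}x$$
satisfies $P_{W_{r+1}}n\simeq0$. Set $e(r+1)=P_{W_{r+1}^\perp}n$ and $\eta_{r+1,k}=\bar\chi_{r+1}c_r\eta_{r,k-1}$ for $k\ge1$. Then (24) holds at time $r+1$.

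By Lemma 2(a) and the law of large numbers,
$$\|e(r+1)\|^2\simeq\frac1N\sum_i\operatorname{Var}_Z\big[\tanh(w_i+s_{r+1}Z)-\bar\chi_{r+1}s_{r+1}Z\big]\ \ge\ D_{r+1}\,s_{r+1}^2.\tag{26}$$
The inequality holds because each variance is at least the squared covariance with $Z$.

*Step 2: the new part never vanishes.* The function
$$(w,s)\mapsto\inf_a\operatorname{Var}\big[\tanh(w+sZ)-aZ\big]$$
is continuous and positive for $s>0$. At least half of the $|w_i|$ are at most $\sqrt2\,\|w\|$. By the first relation in (26), a positive lower bound on $s_r$ therefore gives one on $\|e(r)\|$. By (25), $s_{r+1}^2\ge\nu_1c_r^2\|e(r)\|^2$. By induction, each $s_r$ exceeds a positive constant depending on $r$, with probability tending to one.

*Step 3: consequences of convergence.* Assume the hypothesis of the theorem. Limits in $r$ are understood in the sense of Section 2. By Lemma 2(a),
$$\Delta_r:=\frac1N\sum_i\mathbb E_Z\big[\tanh(w_i+s_{r+1}Z)-\hat m_i(r)\big]^2\simeq\|\hat m(r+1)-\hat m(r)\|^2\longrightarrow0 .$$
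Since $\tanh'=1-\tanh^2$,
$$\frac1N\sum_i\big(\chi_{r+1,i}-1+\hat m_i(r)^2\big)^2\le4\Delta_r .$$
Hence $\bar\chi_r\to\chi$ and $D_r\to\alpha-\chi^2=\gamma\chi^2$. Bounding variances by covariances with $Z$ again gives $\Delta_r\ge s_{r+1}^2\bar\chi_{r+1}^2$, so $s_r\to0$. Finally $c_r\to g_1/\chi$, and therefore $c_r\eta_{r,k-1}\to g_1^k/\chi$ for each fixed $k$.

Suppose that (20) fails, and choose $k_0$ with $\gamma\sum_{k\le k_0}g_1^{2k}\nu_k>1$. Insert (26) into (25) and keep only the terms with $k\le k_0$. The coefficient of $s_{r+1-k}^2$ converges to $\gamma g_1^{2k}\nu_k$. So there is $r_0>k_0$ such that, for every fixed $r\ge r_0$,
$$s_r^2\ge\min_{1\le k\le k_0}s_{r-k}^2-o(1)\qquad\text{in probability}.$$
By induction, every $s_r^2$ with $r\ge r_0$ is at least $\min_{r_0-k_0\le j<r_0}s_j^2-o(1)$. By Step 2, this minimum exceeds a positive constant independent of $r$, with probability tending to one. This contradicts $s_r\to0$. ∎

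## References

[1] D. J. Thouless, P. W. Anderson and R. G. Palmer, Solution of 'Solvable model of a spin glass', *Phil. Mag.* 35 (1977).

[2] G. Parisi and M. Potters, Mean-field equations for spin models with orthogonal interaction matrices, *J. Phys. A* 28 (1995).

[3] E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, *Commun. Math. Phys.* 325 (2014).

[4] M. Opper, B. Çakmak and O. Winther, A theory of solving TAP equations for Ising models with general invariant random matrices, arXiv:1509.01229.

[5] B. Çakmak and M. Opper, Memory-free dynamics for the TAP equations of Ising models with arbitrary rotation invariant ensembles of random coupling matrices, arXiv:1901.08583.

[6] Z. Fan, Approximate message passing algorithms for rotationally invariant matrices, *Ann. Statist.* 50 (2022).

[7] Z. Fan, Y. Li and S. Sen, TAP equations for orthogonally invariant spin glasses at high temperature, arXiv:2202.09325.

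[8] J. Ma and L. Ping, Orthogonal AMP, *IEEE Access* 5 (2017); S. Rangan, P. Schniter and A. K. Fletcher, Vector approximate message passing, *IEEE Trans. Inf. Theory* 65 (2019).

[9] L. Liu, S. Huang and B. M. Kurkoski, Memory AMP, *IEEE Trans. Inf. Theory* 68 (2022); Sufficient-statistic memory AMP, arXiv:2112.15327.

[10] K. Takeuchi, On the convergence of orthogonal/vector AMP: long-memory message-passing strategy, arXiv:2111.05522.

[11] A. Montanari, Optimization of the Sherrington–Kirkpatrick Hamiltonian, *Proc. FOCS* (2019).

[12] M. Celentano, A. Montanari and Y. Wu, The estimation error of general first order methods, *Proc. COLT* (2020); A. Montanari and Y. Wu, Statistically optimal first order algorithms: a proof via orthogonalization, arXiv:2201.05101.

[13] R. Dudeja, S. Liu and J. Ma, Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise, arXiv:2405.18081.

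[14] S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan, Query lower bounds for log-concave sampling, arXiv:2304.02599.

[15] M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.
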